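\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ut}{\underline{t}}
\newcommand{\us}{\underline{s}}

\title{The Number of Traffic Phases of a Metro Line with a Periodic Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the max-plus metro model of Farhi, Nguyen Van Phu, Haj-Salem and Lebacque, the train frequency
is a function of the train density with at most three affine pieces, called traffic phases.
We determine how far this description extends when $p$ types of trains follow each other in a fixed
cyclic order, on a loop made of copies of a cell of $n$ segments.
For the max-plus model, the largest possible number of phases is exactly the number of coprime integer
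pairs in the triangle with vertices $(0,0)$, $(0,p)$ and $(n,-p)$.
This number is $3$ for $p=1$, is $n/2+O(1)$ for $p=2$, and is asymptotic to $3np/\pi^2$ when $n$ and $p$ both grow.
We also describe all the possible diagrams, up to the addition of a constant to all travel times.
We then apply the stabilizing dwell time control of the same authors at $N$ nodes of the cell, and prove that
there are at most $(n+N-1)p-\gcd(n,p)+3$ phases.
For control gains strictly between $0$ and $1$, this bound is attained when $N=n$ and $n$ divides $p$,
and it is attained up to $p+O(n^4)$ for every $N\geq 1$.
Finally, for even $n\geq4$, we give a stable control law that looks three nodes back and has at least
$2^{n/2-1}$ phases with identical trains.
\end{abstract}

\textbf{Keywords.} Railway traffic, fundamental diagram, max-plus algebra, dynamic programming, lattice points.

\section{INTRODUCTION}

The fundamental diagram of a metro line gives the frequency that the line delivers with a given number of trains.
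Each affine piece of the diagram is a traffic phase, in which one mechanism limits the traffic
and one more train has a constant effect on the frequency.
With identical trains and no control there are at most three such mechanisms: the round trip time,
the worst segment, and the lack of free segments.
Trains are often not identical, however. Skip-stop services and mixed rolling stock make the
travel times alternate from one train to the next.
We study in this article how many phases a line can have in that case, with and without dwell time control.

Farhi et al.\ (2016)~\cite{F16} obtained the three phases from a max-plus model.
For a loop of $n$ segments with $m$ trains, minimum travel times $\ut_j$ and minimum safety times $\us_j$,
they showed that the asymptotic time-headway is
\begin{equation}\label{eq-three}
  h=\max\Big\{\frac{\sum_j\ut_j}{m},\ \max_j(\ut_j+\us_j),\ \frac{\sum_j\us_j}{n-m}\Big\}.
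\end{equation}
They also proposed a dwell time control. Assuming that its gains do not change from one departure to the next,
they proved that the controlled line has an asymptotic headway, and they asked for an analytic formula for it.
Schanzenb\"acher et al.\ (2017)~\cite{S17} found eight phases, in two variables, for a line with a junction.
Schanzenb\"acher et al.\ (2018)~\cite{S18} found three phases again with demand-dependent dwell and running times.
Farrando et al.\ (2020)~\cite{F20} applied the max-plus approach to a skip-stop policy.
These works analyze given operating rules. To our knowledge, the set of all the diagrams that a periodic fleet
can produce has not been determined.

The closest mathematical results concern graphs on a torus.
Curran and Witte (1985)~\cite{CW85} related the Hamiltonian paths of a product of two directed cycles
to the primitive lattice points of a triangle. They switch the vertices one at a time along the anti-diagonals,
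and we borrow this order in Theorem~\ref{th-chain}.
Kenyon and Okounkov (2006)~\cite{KO06} proved that every Harnack curve comes from a periodic dimer model;
see Berggren and Borodin (2024)~\cite{BB24} for zero-temperature limits of such models.
We expect that such a limit gives another route to our max-plus realization result, apart from its bounds on the times.
Our proof is elementary, and its method also applies to the controlled model.
Erickson (2010)~\cite{E10} showed that each arc enters the tree at most once in a planar parametric shortest path problem.
Our bound for the controlled model is an analogue of this for a Markov decision process.
Georgiou et al.\ (2016)~\cite{GRS16} treated periodic last-passage percolation as a max-plus eigenvalue problem.
Delecroix et al.\ (2023)~\cite{DELY23} proved that the norm defined by an undirected weighted graph with $V$ vertices
on a torus has a unit ball with at most $4V+5$ extreme points.
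They realize a prescribed set of directions on a graph built for the purpose, whose size is at least quadratic
in the number of directions. In our problem the graph is imposed by the line, and we seek the exact maximum.

The problem is the following. We fix a cell of $n$ segments and a number $p$ of train types, we let the times be arbitrary,
and we ask for the largest number of phases.
Without control we find this number exactly, and it is reached arbitrarily close to a homogeneous line.
In particular, no formula like~(\ref{eq-three}), with a bounded number of phases, exists even for two types.
With the control of~\cite{F16}, we prove that the number of phases is still at most linear in $np$,
and we construct lines that attain or approach the bound.
As in~\cite{F16}, the density is a real variable; every rational density is obtained by repeating the cell.
A loop with a single cell only samples the diagram, but with two types it can already meet a number of phases proportional to~$n$.

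The article is organized as follows.
Section~\ref{sec-review} recalls one theorem on monotone maps, and defines the model and its diagram.
Section~\ref{sec-build} gives a method for building a line with prescribed phases.
Section~\ref{sec-mp} treats the max-plus model.
Section~\ref{sec-dp} treats the controlled model, and shows that a stable control of slightly longer range
can have exponentially many phases.

\section{A short review and the periodic model}
\label{sec-review}

\subsection{Monotone homogeneous maps}

Let $\mathbf f:\R^V\to\R^V$ preserve the componentwise order and commute with the addition of constants.
Its graph has an arc from $z$ to $z'$ if $\mathbf f_z(\varphi)\to+\infty$ when $\varphi_{z'}\to+\infty$,
the other components being zero.

\begin{theorem}[\cite{GG04}]\label{th-gg}
If this graph is strongly connected, there are $\mu\in\R$ and $\varphi\in\R^V$ with $\mathbf f(\varphi)=\varphi+\mu\mathbf 1$.
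Moreover $\mathbf f^k(\psi)/k\to\mu\mathbf 1$ for every $\psi\in\R^V$.
\end{theorem}

The eigenvalue $\mu$ is therefore unique. If two such maps satisfy $\mathbf f\leq\mathbf f'+c\mathbf 1$,
their eigenvalues satisfy $\mu\leq\mu'+c$.

\subsection{The train dynamics}

The line is a loop made of identical cells. Segment $j$ goes from node $j-1$ to node $j$ and holds at most one train.
We use the following notations.

\medskip\noindent
\begin{tabular}{@{}lp{0.78\columnwidth}@{}}
 $n$ & number of segments of a cell, $n\geq2$.\\
 $N$ & number of controlled platforms among the $n$ nodes of a cell.\\
 $p$ & number of train types.\\
 $\nu$ & number of cells.\\
 $m$ & number of trains, a multiple of $p$, with $0<m<\nu n$.\\
 $\rho$ & $=m/(\nu n)$, the density in trains per segment.\\
 $d(i,j)$ & departure time of train $i$ from node $j$.\\
 $\ut,\ \us$ & minimum travel and safety times, both positive.\\
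 $r$ & running time to a controlled platform.\\
 $\overline w,\ \delta$ & maximum dwell time and gain of the control, with $0\leq\delta\leq1$.
\end{tabular}
\medskip

Train $i$ follows train $i-1$. Both indexes keep increasing from lap to lap, so that $d(i+m,j)=d(i,j+\nu n)$.
The parameters $\ut,\us,r,\overline w,\delta$ are functions of $i\bmod p$ and $j\bmod n$.
With all of them evaluated at $(i,j)$, the departure time $d(i,j)$ is the maximum of the terms
\begin{equation}\label{eq-dyn}
 \begin{array}{l}
   d(i,j-1)+\ut,\\[2pt]
   (1-\delta)\big(d(i,j-1)+r\big)+\delta\, d(i-1,j)+\overline w,\\[2pt]
   d(i-1,j+1)+\us,
 \end{array}
\end{equation}
where the second term is present only at controlled platforms.
For $p=1$ this is the stable model of~\cite{F16}, indexed by trains instead of departures.
If also $N=0$, it is the max-plus model of~\cite{F16}.

We put $z=(x,y)=(i+j,i)$ and $D(z)=d(i,j)$, and we write $e_1=(1,0)$, $e_2=(0,1)$.
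The dynamics become $D=FD$, where $FD(z)=\max_u\{Q_uD(z)+c_u(z)\}$ and
\begin{align*}
  Q_1D(z)&=D(z-e_1),\\
  Q_2D(z)&=(1-\delta)D(z-e_1)+\delta D(z-e_1-e_2),\\
  Q_3D(z)&=D(z-e_2),
\end{align*}
with $c_1=\ut$, $c_2=(1-\delta)r+\overline w$ and $c_3=\us$.
We call $u$ an \emph{action}. Action~2 is available only at controlled platforms.
The parameters are periodic under the lattice
$$\Lambda=\Z\,(p,p)+\Z\,(n,0).$$
The group $\Gamma=\Z^2/\Lambda$ has $V=np$ elements, which we call \emph{sites}.
The orbits of $e_1$ in $\Gamma$ are called \emph{rows}. There are $p$ rows, indexed by $y\bmod p$, one for each train type.
The vector $e_2$ has $\gcd(n,p)$ orbits.

The loop condition says that $D$ is invariant under the vector $(\nu n-m,-m)$, which belongs to $\Lambda$.
The function $\kappa(z)=\rho x+(1-\rho)y=i+\rho j$ is also invariant, and $FD(z)$ involves only points where
$\kappa$ lies in $[\kappa(z)-1,\kappa(z))$.
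A \emph{trajectory} is an invariant function on $\{\kappa>-1\}$ that satisfies $D=FD$ on $\{\kappa>0\}$.
It is determined by its values on $\{-1<\kappa\leq0\}$, one for each node of the loop.
Any other way of starting the line gives such a trajectory after finitely many departures are dropped and the trains are renumbered.

\subsection{The fundamental diagram}

\begin{definition}
A function $D:\Z^2\to\R$ has \emph{slope} $(t,s)$ if $D(z)-tx-sy$ is $\Lambda$-periodic.
It is a \emph{stationary regime} if, in addition, $D=FD$.
We denote by $K$ the set of slopes of the functions $D$ that have a slope and satisfy $D\geq FD$.
\end{definition}

Here $t$ and $s$ are the average travel and safety times, so $K$ is the set of the averages allowed by the constraints.

\begin{theorem}\label{th-K}
The set $K$ is a nonempty closed convex polygon in $(0,\infty)^2$, with $K+\R_+^2=K$.
Its boundary $\partial K$ is the set of slopes of the stationary regimes, and $(t,s)\mapsto t-s$ is a bijection from $\partial K$ to $\R$.
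For $0<\rho<1$ there is a unique $h(\rho)$ such that $h(\rho)\,(\rho,1-\rho)\in\partial K$.
Every trajectory of density $\rho$ satisfies $d(i,j)=i\,h(\rho)+O(1)$ for fixed $j$.
The frequency $f=1/h$ is concave and piecewise affine, with one piece for each edge of $K$.
\end{theorem}

\begin{IEEEproof}
For $D=tx+sy+\varphi$ with $\varphi\in\R^\Gamma$, write $FD=tx+sy+\mathbf f_{t,s}(\varphi)$.
The graph of $\mathbf f_{t,s}$ contains the arcs $z\to z-e_1$ and $z\to z-e_2$, so Theorem~\ref{th-gg} gives an eigenvalue $\mu(t,s)$.
If $\mathbf f_{t,s}(\varphi)\leq\varphi$, the iterates of $\varphi$ are nonincreasing and $\mu\leq0$.
The converse follows by taking an eigenvector. Hence $K=\{\mu\leq0\}$, and the slopes of the stationary regimes form the set $\{\mu=0\}$.

The three terms of $\mathbf f_{t,s}$ depend on $(t,s)$ through the added constants $-t$, $-t-\delta s$ and $-s$.
So $\mu$ is continuous and nonincreasing, and $\mu(t+\lambda,s+\lambda)\leq\mu(t,s)-\lambda$ for $\lambda\geq0$.
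It follows that $K+\R_+^2=K$, that $\partial K=\{\mu=0\}$, and that each line of direction $(1,1)$ meets $\partial K$ exactly once.

The condition $D\geq FD$ is a finite system of linear inequalities in $(t,s,\varphi)$, so its projection $K$ is a polygon.
Averaging the constraints of actions 1 and 3 over $\Gamma$ gives $t>0$ and $s>0$.
Thus $K$ is defined by one inequality $x_et+y_es\geq W_e$ for each edge $e$, with $x_e,y_e\geq0$ and $W_e>0$.
The number $h(\rho)$ is then unique, and
\begin{equation}\label{eq-f}
  f(\rho)=\min_e\frac{x_e\rho+y_e(1-\rho)}{W_e}.
\end{equation}
Distinct edges give distinct affine functions. Each is the minimum on an interval of positive length, since $W_e>0$.

Finally, a stationary regime of slope $h(\rho)(\rho,1-\rho)$ has the form $D^*=h(\rho)\kappa+\varphi$, so it is a trajectory.
For any trajectory $D$, induction on $\kappa$ shows that $|D-D^*|$ never exceeds its maximum on $\{-1<\kappa\leq0\}$.
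\end{IEEEproof}

The affine pieces of $f$ are the \emph{traffic phases}. The polygon $K$ always has an unbounded vertical edge, which is the free flow phase,
and an unbounded horizontal edge, which is the congestion phase.

The proof remains valid if $F$ has finitely many further periodic terms, each being a constant plus a convex combination of values
$D(z-e)$ with $e\in\mathbb N^2\setminus\{0\}$. Only the strip of initial values has to be widened.
We use this remark in Section~\ref{sec-exp}.

\section{Building a line with prescribed phases}
\label{sec-build}

For a function $D$ with a slope, we consider the increments
$$a(z)=D(z)-D(z-e_1),\qquad b(z)=D(z-e_2)-D(z).$$
They are functions on $\Gamma$, and they satisfy
\begin{equation}\label{eq-flow}
  a(z)+b(z)=A(z)+B(z),
\end{equation}
where $A(z)=a(z-e_2)$ and $B(z)=b(z-e_1)$.
We read~(\ref{eq-flow}) as the conservation of a flow: site $z$ receives $A$ from below and $B$ from the left,
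and it sends $a$ upward and $b$ to the right.
Conversely, (\ref{eq-flow}) says that the increments sum to zero around each unit square.
So every flow on $\Gamma$ comes from a function $D$, unique up to a constant, whose slope is
\begin{equation}\label{eq-slope}
  (t,s)=\frac1V\Big(\sum_{z\in\Gamma}a(z),\ -\sum_{z\in\Gamma}b(z)\Big).
\end{equation}
We identify the function with its flow. With $R_uD=D-Q_uD$, we have
$$R_1D=a,\qquad R_2D=a-\delta B,\qquad R_3D=-b.$$
The function $D$ is stationary if and only if $\min_u(R_uD-c_u)=0$ at every site.

\begin{definition}
A \emph{policy} $\pi$ assigns an available action to each site. Policies are ordered sitewise by $1<2<3$.
A \emph{wave} of $\pi$ is a nonzero flow $H=(a,b)$ with $a,b\geq0$ and $R_{\pi(z)}H(z)=0$ for all $z$.
\end{definition}

Equivalently, a wave is a nonzero nonnegative solution of
\begin{equation}\label{eq-wave}
 (a,b)=\begin{cases}
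   (0,\ A+B) & \text{where }\pi=1,\\
   (\delta B,\ A+(1-\delta)B) & \text{where }\pi=2,\\
   (A+B,\ 0) & \text{where }\pi=3.
 \end{cases}
\end{equation}
These are the equations of an invariant measure of a finite Markov chain, so every policy has a wave.
Waves depend on the gains but not on the times $c_u$.
The next theorem says that the times can be chosen so that any increasing sequence of policies is followed as the density grows.

\begin{theorem}\label{th-build}
Fix the controlled platforms and their gains.
Let $\pi_1\leq\dots\leq\pi_k$ be policies, and let $H_l=(a_l,b_l)$ be a wave of $\pi_l$, with slope $\sigma_l$.
Let $s^*>0$ and $t^*>\max_z\sum_la_l(z)$. Put $P_k=(t^*,s^*)$ and $P_{l-1}=P_l-\sigma_l$.
Then there are times $c_u$, with
$$\us=s^*,\qquad \ut=t^*-\textstyle\sum_la_l,$$
for which $\partial K$ consists of the vertical half-line above $P_0$, the segments $[P_{l-1},P_l]$,
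and the horizontal half-line to the right of $P_k$.
\end{theorem}

\begin{IEEEproof}
Put $D_k=t^*x+s^*y$ and $D_{l-1}=D_l-H_l$, so that $D_l$ has slope $P_l$. We choose
$$c_u(z)=\min_{0\leq l\leq k}R_uD_l(z).$$
Every convex combination $D$ of the $D_l$ then satisfies $R_uD\geq c_u$ for all $u$.

For a nonnegative flow $H$ we have $R_1H\geq0\geq R_3H$. At controlled platforms we also have
\begin{align*}
 R_1H-R_2H&=\delta B\geq0,\\
 R_2H-R_3H&=A+(1-\delta)B\geq0.
\end{align*}
So $R_uH(z)$ is nonincreasing in $u$. Fix $z$ and $l$, and let $u=\pi_l(z)$.
For $l'\leq l$ we have $\pi_{l'}(z)\leq u$, hence $R_uH_{l'}(z)\leq0$.
For $l'\geq l$ we have in the same way $R_uH_{l'}(z)\geq0$.
The sequence $l'\mapsto R_uD_{l'}(z)$ therefore reaches its minimum $c_u(z)$ at both $l-1$ and $l$.
Thus all convex combinations of $D_{l-1}$ and $D_l$ are stationary, and $[P_{l-1},P_l]\subset\partial K$.

From $R_1H_l\geq0\geq R_3H_l$ we get $c_1=R_1D_0$ and $c_3=R_3D_k$, which are the stated values of $\ut$ and $\us$.
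Let $\lambda\geq0$. Adding $\lambda y$ to $D_0$ preserves $R_1$ and does not decrease $R_2$ or $R_3$.
Adding $\lambda x$ to $D_k$ preserves $R_3$ and does not decrease $R_1$ or $R_2$.
Both results are stationary, so the two half-lines lie in $\partial K$.
The quantity $t-s$ takes all real values on the broken line obtained. By Theorem~\ref{th-K}, this line is all of $\partial K$.
\end{IEEEproof}

The waves can be multiplied by arbitrarily small positive factors, without changing the directions of the edges.
Then $c_1$ is close to $t^*$ and $c_2$ is close to $t^*+\delta s^*$.
With $r=t^*/2$ and $\delta>0$, the minimum and maximum dwell times satisfy $0<\ut-r<\overline w$, as they should.

\section{Max-plus algebra model}
\label{sec-mp}

In this section $N=0$. A nonzero vector of $\Lambda$ is \emph{primitive} if it is not $k$ times a vector of $\Lambda$ with $k\geq2$. We put
$$\mathcal P=\{(x,y)\text{ primitive in }\Lambda:\ x,y\geq0,\ x+y\leq V\}.$$
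This set contains exactly one vector on each axis.

\subsection{The possible fundamental diagrams}

We first need one increasing sequence of policies that contains a wave for every element of $\mathcal P$.

\begin{theorem}\label{th-chain}
There are policies $\pi_0\leq\dots\leq\pi_V$ with the following property.
For every $(x,y)\in\mathcal P$, one of them has a wave with values in $\{0,1\}$ and slope $(y,-x)/V$.
\end{theorem}

The proof is given in the Appendix. The sites are switched from action 1 to action 3 along the anti-diagonals, as in~\cite{CW85},
and the waves are periodic orbits of the return map to one anti-diagonal.

\begin{theorem}\label{th-mp}
Let $N=0$.
\begin{enumerate}
 \item For every line, each edge of $K$ has a normal vector in $\mathcal P$.
 \item Choose $\ell_v\geq0$ for each $v=(x,y)\in\mathcal P$ with $x,y>0$, and let $\ell=\sum_v\ell_v$. Choose $s^*>0$ and $t^*>\ell$.
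   There is a line with $\us=s^*$ and $t^*-\ell\leq\ut\leq t^*$ for which the bounded edges of $K$ are the nonzero vectors
   $\ell_v(y,-x)/V$, placed end to end in increasing order of $y/x$, and ending at $(t^*,s^*)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Consider the graph on $\Gamma$ with horizontal arcs $z-e_1\to z$ of weight $\ut(z)$ and vertical arcs $z-e_2\to z$ of weight $\us(z)$.
The point $(t,s)$ lies in $K$ if and only if the system
\begin{align*}
 \varphi(z)-\varphi(z-e_1)&\geq\ut(z)-t,\\
 \varphi(z)-\varphi(z-e_2)&\geq\us(z)-s
\end{align*}
has a solution on $\Gamma$. By the usual criterion for difference constraints, this holds if and only if $xt+ys\geq W$
for every elementary cycle with $x$ horizontal arcs, $y$ vertical arcs and weight $W$.
So each edge of $K$ is normal to such a vector $(x,y)$. This vector lies in $\Lambda$, and $x+y\leq V$.

Suppose that $(x,y)=k(x',y')$ with $(x',y')\in\Lambda$ and $k\geq2$. Slide a window of $x'+y'$ consecutive arcs around the cycle.
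The number of horizontal arcs in the window has mean $x'$ and changes by at most one at each step, so it equals $x'$ in some position.
That window is a shorter closed walk, which is impossible in an elementary cycle. Hence $(x,y)\in\mathcal P$.

2) For each $v$ with $\ell_v>0$, multiply the wave of Theorem~\ref{th-chain} by $\ell_v$.
List these waves in the order of their policies and apply Theorem~\ref{th-build}, noting that $0\leq\sum_la_l\leq\ell$.
The segments come in increasing order of $y/x$ because $K$ is convex.
\end{IEEEproof}

Adding a constant to all the travel times translates $K$ horizontally.
Up to this translation, Theorem~\ref{th-mp} gives all the polygons $K$, and hence all the diagrams:
the directions of the edges are restricted to a finite list, and their lengths are free.

By~(\ref{eq-f}), the normal $\alpha(p,p)+\beta(n,0)$ gives a phase in which $f$ is proportional to $\alpha p+\beta n\rho$.
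So the density at which an extended phase meets the axis $f=0$ is always one of finitely many rational numbers, whatever the times are.

\subsection{The number of traffic phases}

\begin{theorem}\label{th-count}
For $N=0$, the largest possible number of phases is the number $\Phi(n,p)$ of coprime integer pairs $(\alpha,\beta)$
in the closed triangle with vertices $(0,0)$, $(0,p)$, $(n,-p)$.
For every $\varepsilon\in(0,1)$, it is attained by a line with $\us=1$ and $1-\varepsilon\leq\ut\leq1$.
We have $\Phi(n,1)=3$, $\Phi(n,2)=n/2+O(1)$, and
$$\Phi(n,p)=\frac{3}{\pi^2}\,np+O\big((n+p)\log(2\min\{n,p\})\big).$$
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th-mp}, there are at most $|\mathcal P|$ phases, and this number is attained when all the $\ell_v$ are positive and small.
The map $(\alpha,\beta)\mapsto\alpha(p,p)+\beta(n,0)$ sends the triangle onto $\{x,y\geq0,\ x+y\leq V\}$,
and the coprime pairs onto the primitive vectors. So $|\mathcal P|=\Phi(n,p)$.
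\begin{itemize}
 \item For $p=1$ the pairs are $(0,1)$, $(1,0)$ and $(n,-1)$.
 \item For $p=2$ they are $(\alpha,1)$ with $0\leq\alpha\leq n/4$, $(\alpha,-1)$ with $n/2\leq\alpha\leq3n/4$, the pair $(1,0)$,
   and $(n,-2)$ if $n$ is odd.
 \item In general, two coprime pairs of the triangle have $\alpha\beta=0$. The triangle scaled by $1/k$ contains
   $np/(2k^2)+O((n+p)/k)$ integer points with $\alpha\beta\neq0$ if $k\leq\min\{n,p\}$, and none otherwise.
   M\"obius inversion and $\zeta(2)=\pi^2/6$ give the estimate.
\end{itemize}
\end{IEEEproof}

The three pairs for $p=1$ are the three terms of~(\ref{eq-three}).
As an example with two types, take $n=4$ and $\us=1$, with travel times $(1,2,3,4)$ for one type and $(3,4,1,2)$ for the other.
Then $\ut$ depends only on $x+y$ modulo $4$, and every arc increases $x+y$ by one.
The cycle inequalities reduce to $\sum_{k=1}^4\max\{k-t,1-s\}\leq0$, which gives
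$$f(\rho)=\min\Big\{\frac{2\rho}{5},\ \frac{1+2\rho}{10},\ \frac29,\ \frac{3-2\rho}{7},\ 1-\rho\Big\}.$$
The transitions occur at $\rho=1/2$, $11/18$, $13/18$ and $4/5$, so all $\Phi(4,2)=5$ phases are present.

Many phases can also be observed on a loop with a single cell, by changing only the size of the fleet.

\begin{theorem}\label{th-visible}
Let $N=0$, $\nu=1$ and $p\geq2$. There is a line with $\us=1$ and $1\leq\ut\leq2$ on which the multiples $m$ of $p$
with $3n/5<m<2n/3$ lie in the interiors of pairwise distinct phases.
\end{theorem}

\begin{IEEEproof}
Let $k$ be the number of these multiples. If $k\leq1$, take $\ut=1$.
Otherwise $n>15p$ and $k\leq n/(15p)+1\leq\lfloor n/(2p)\rfloor$.
The vectors $(\alpha p-n,\alpha p)$, for integers $\alpha$ with $n/2<\alpha\leq n/2+n/(2p)$, belong to $\mathcal P$
and satisfy $x>0$ and $y>V/2$. Choose $k$ of them, denoted $(x_l,y_l)$, in increasing order of $y/x$.

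Take $3/5=\rho_0<\dots<\rho_k=2/3$ that strictly separate the $k$ values of $m/n$.
Starting from $P_k=(2,1)$, choose successively $\ell_k,\dots,\ell_1>0$ so that the point
$P_{l-1}=P_l-\ell_l(y_l,-x_l)/V$ satisfies $t/(t+s)=\rho_{l-1}$.
At $P_0$ we have $s\geq1$, so $t=3s/2\geq3/2$. Therefore
$$\frac12\sum_l\ell_l<\sum_l\frac{\ell_ly_l}{V}\leq\frac12,$$
and Theorem~\ref{th-mp} applies with $(t^*,s^*)=(2,1)$ and $\ell<1$.
\end{IEEEproof}

\section{Stable dynamic programming model}
\label{sec-dp}

With control, the directions of the edges of $K$ depend on the gains, and counting cycles no longer bounds their number.
We show instead that, as the density grows, each site can pass from the travel constraint to the control,
and from the control to the safety constraint, without ever going back.

\subsection{An upper bound on the number of phases}

\begin{theorem}\label{th-upper}
For any times and any gains in $[0,1]$, the dynamics~(\ref{eq-dyn}) have at most
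$$(n+N-1)\,p-\gcd(n,p)+3$$
traffic phases.
\end{theorem}

\begin{IEEEproof}
For an arbitrary pair $\omega=(a,b)$ of functions on $\Gamma$, define $A$ and $B$ as in~(\ref{eq-flow}), and define $T\omega=(a',b')$ by
\begin{equation}\label{eq-T}
\begin{split}
 a'&=\max\{c_1,\ c_2+\delta B,\ c_3+A+B\},\\
 b'&=A+B-a'.
\end{split}
\end{equation}
The second term of the maximum is omitted where action 2 is not available.
The fixed points of $T$ are exactly the flows of the stationary regimes.
Since $0\leq\delta\leq1$, both $a'$ and $b'$ are nondecreasing in $A$ and $B$.
So $T$ is continuous, preserves the order, and preserves the sum $S(\omega)=\sum_z(a(z)+b(z))$.
Such maps were studied by Crandall and Tartar~\cite{CT80}.
If $\omega$ and $\omega'$ are fixed, their componentwise maximum $\omega\vee\omega'$ is fixed too.
Indeed $T(\omega\vee\omega')\geq\omega\vee\omega'$, and the two sides have the same sum.

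Let $K$ have $k$ edges. The stated bound is at least $3$, so we may assume that $k\geq3$.
Take points $P_l=(t_l,s_l)$ in the relative interiors of the edges, with $t_1-s_1<\dots<t_k-s_k$.
By~(\ref{eq-slope}) and Theorem~\ref{th-K}, a fixed point has slope $P_l$ if and only if its sum is $S_l=V(t_l-s_l)$.

We construct fixed points $\omega_1\leq\dots\leq\omega_k$ with these slopes.
Take any fixed point $\omega_1$ of sum $S_1$. Given $\omega_l$, take any fixed point $\omega'$ of sum $S_{l+1}$. The set
$$\{\omega:\ \omega_l\leq\omega\leq\omega_l\vee\omega',\ S(\omega)=S_{l+1}\}$$
is compact, convex and invariant under $T$. It is nonempty because $S(\omega_l)<S_{l+1}\leq S(\omega_l\vee\omega')$.
Brouwer's theorem gives a fixed point $\omega_{l+1}$ in this set.

Let $\pi_l(z)$ be the smallest action that attains the maximum in~(\ref{eq-T}) for $\omega_l$.
In that maximum, a later term minus an earlier term is nondecreasing in $A$ and $B$. Hence $\pi_l\leq\pi_{l+1}$.
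If $\pi_l=\pi_{l+1}$, then $(\omega_l+\omega_{l+1})/2$ is stationary.
This is impossible, because its slope $(P_l+P_{l+1})/2$ is interior to $K$.

Define the height of a policy $\pi$ as the number of pairs $(z,u)$ such that $u$ is available at $z$ and $u<\pi(z)$.
Heights lie between $0$ and $(n+N)p$, and those of $\pi_1,\dots,\pi_k$ are strictly increasing.
Suppose that $\pi_l=1$ on a whole row. Then $t_l$ is the mean of $\ut$ on this row, which is a lower bound for $t$ on $K$.
So $P_l$ is on the vertical edge and $l=1$. It follows that $\pi_2$ has height at least $p$.
In the same way, if $\pi_l=3$ on a whole orbit of $e_2$, then $l=k$.
So $\pi_{k-1}$ has height at most $(n+N)p-\gcd(n,p)$. We conclude that $k-2\leq(n+N)p-\gcd(n,p)-p+1$.
\end{IEEEproof}

\subsection{Lines that attain or approach the bound}

\begin{theorem}\label{th-lower}
Fix any set of $N\geq1$ controlled platforms, and any gains with $0<\delta<1$.
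\begin{enumerate}
 \item If $N=n$, the times can be chosen so that there are at least $(2n-1)p-n+3$ phases.
   This equals the bound of Theorem~\ref{th-upper} when $n$ divides $p$.
 \item For every $N\geq1$, the times can be chosen so that there are at least $(n+N-2)p-n^4/2$ phases.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We apply Theorem~\ref{th-build} to an increasing sequence of policies, with one wave for each.
Call a step of the sequence \emph{strict} if the slopes of its two waves are not parallel.
Each strict step gives a different vertex of $K$.
The last wave will have $b\neq0$, which gives one more vertex.
The number of phases is then at least the number of strict steps plus two.

\emph{A criterion for strictness.}
A policy $\pi$ defines a Markov chain on $\Gamma$, with transition operator $Q_\pi\varphi(z)=Q_{\pi(z)}\varphi(z)$.
Let $\pi$ and $\pi'$ differ only at $z_0$, and let $H$ and $H'$ be their waves. The step is strict if
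\begin{itemize}
 \item[(a)] $R_{\pi'(z_0)}H(z_0)\neq0$, and
 \item[(b)] the chain of $\pi'$ can reach $z_0$ from every site.
\end{itemize}
Otherwise, rescale $H'$ so that the two slopes are equal. The function $\varphi=H-H'$ is then periodic,
and by~(a), $\varphi-Q_{\pi'}\varphi$ is nonzero exactly at $z_0$.
Its mean under an invariant probability of the chain is zero. But by~(b) this probability charges $z_0$, a contradiction.

\emph{Two facts.}
Suppose that each row has a site with action 2 or 3. This will hold for all our policies except the first.
Call a row \emph{open} if it has no action 3.
\begin{itemize}
 \item[(F1)] The chain can reach every site of an open row from every site.
   Indeed, in any row it can move left until it meets an action 2 or 3, and then go down one row.
   In an open row it can also go all the way around.
 \item[(F2)] In an open row, every wave has $b>0$ at all sites and $a>0$ at all sites with action 2.
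   Indeed, by~(\ref{eq-wave}), a site with action 1 or 2 that receives positive flow has $b>0$.
   So positive flow in a row either reaches an action 3, where it goes up, or goes all around the row,
   and then $a=\delta B>0$ at each action 2. In both cases the next row receives positive flow, and so all rows do.
\end{itemize}

\emph{First stage.}
The first policy has action 2 at one controlled site in each of the rows $1,\dots,p-1$, and action 1 elsewhere.
We take the wave with $b=1$ on row $0$ and all other values zero.
Switch a controlled site of row $0$ to action 2, and then all the remaining controlled sites, one at a time.
At each switch, $R_2H(z_0)=-\delta B(z_0)<0$, by the choice of the first wave or by~(F2).
Condition~(b) follows from~(F1). This gives $(N-1)p+1$ strict steps.

Row $0$ stays open from now on, so the last wave has $b\neq0$.
We number the nodes so that $j=0$ is controlled, and we represent the sites by $(x,y)$ with $x\in\Z/n\Z$ and $0\leq y<p$.
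We call $x$ the \emph{column}. The site $(y,y)$ is controlled for every $y$.

\emph{Second stage.}
We modify rows $1,\dots,L$ so that every later wave leaves row $L$ upward in all the columns of a fixed large set $C$.
If $N=n$, then by~(F2) we can take $L=0$ and $|C|=n$.

Otherwise we obtain $|C|=n-1$. By~(F2), flow leaves row $0$ in column $0$, which suffices if $n=2$. Let $n\geq3$.
A row with action 3 everywhere transmits all columns unchanged.
We make row $y$ a \emph{splitter} by giving action 3 to all its sites except $(y-1,y)$ and $(y,y)$, which keep their actions.
By~(\ref{eq-wave}), flow that enters a splitter in column $y-1$ leaves it in both columns $y$ and $y+1$.
Flow in the columns other than $y-1$ and $y$ goes straight up.
Suppose that flow is present in an interval of columns $[x_1,x_2]$ with at most $n-2$ elements.
After splitters in rows successively congruent to $x_2+1,x_2,\dots,x_1+1$ modulo $n$,
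it is present in $[x_1+1,x_2+2]$, which has one more element.
Each splitter can be placed within the next $n$ rows, the rows in between having action 3 everywhere.
So we reach $n-1$ columns with $L\leq n(n-1)(n-2)/2$.

We make all these changes in one step, which we do not count.
This requires $L<p$. If $p\leq L$, then $(n-1)p\leq n^4/2$, and the first stage already proves~2).

\emph{Third stage.}
For $y=L+1,\dots,p-1$ in turn, switch the sites $(y+1,y),(y+2,y),\dots,(y+n,y)$ to action 3, in this order.
Let $z_0$ be the site being switched. The row $y+1$ modulo $p$ is open, so by~(F1) the chain can reach $(y+1,y+1)$.
It can then move to $(y,y)=(y+n,y)$, and move left to $z_0$ through sites that have not been switched. So~(b) holds.
The rows strictly between $L$ and $y$ have action 3 everywhere.
Hence, if the column of $z_0$ is in $C$, the wave before the switch has $A(z_0)>0$, and so $R_3H(z_0)=-b(z_0)<0$. So~(a) holds.
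This gives $|C|\,(p-1-L)$ strict steps.

The number of phases is therefore at least
$$(N-1)p+|C|\,(p-1-L)+3.$$
With $|C|=N=n$ and $L=0$ we get~1). With $|C|=n-1$ and $(n-1)(L+1)\leq n^4/2$ we get~2) for $N<n$.
For $N=n$, 2) follows from~1).
\end{IEEEproof}

Thus, when $n$ and $p$ both grow, controlling all the nodes raises the largest number of phases from about $3np/\pi^2$ to about $2np$.
When $n$ and $p/n^3$ both grow, one controlled platform per cell already raises it to about $np$.

\subsection{A control of longer range}
\label{sec-exp}

The stability proof of~\cite{F16} rests on monotonicity, homogeneity and connectivity.
These properties do not imply a linear bound, even for identical trains.
We keep the travel and safety terms of~(\ref{eq-dyn}), and we let the control at a node use the last three departure times of the same train.

Let $p=1$, $n=2q+2$ with $q\geq1$, and $\ut=\us=1$. In each cell, the control term at node $j$, $1\leq j\leq n$, is the following.
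\begin{itemize}
 \item For $j=1$, it is $\frac12d(i,0)+\frac12d(i-1,1)+\frac72$.
 \item For even $j$, it is $\frac12d(i,j-1)+\frac12d(i,j-2)+3$.
 \item For $j=2l+1$ with $1\leq l\leq q$, it is
   $$\max\{d(i,j-2)+4,\ d(i,j-3)+6\}-4^{-l}.$$
\end{itemize}
The alternation of averages and maxima is borrowed from the lower bounds of Melekopoglou and Condon~\cite{MC94} for policy improvement.
It produces the iterates of a tent map. Farhi et al.~\cite{FGQ09} used that map to obtain chaos in a non-monotone system;
the present system is monotone.

\begin{theorem}\label{th-exp}
On this line, every trajectory stays at a bounded distance from a stationary regime, and the asymptotic headway depends only on the density.
The fundamental diagram has at least $2^q=2^{n/2-1}$ phases.
\end{theorem}

\begin{IEEEproof}
The first assertion follows from the proof of Theorem~\ref{th-K} and the remark after it.
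Let $\tau(\eta)=2|\eta|-1$, which maps $[-1,1]$ onto itself. For $\eta\in[-1,1]$ and $0\leq l\leq q$, put
$$\xi_{2l+1}=4^{-l}\tau^l(\eta),\qquad \xi_{2l+2}=-\xi_{2l+1}/2.$$
Consider the timetable with headway $h=5-\eta$ and travel time $2+\xi_j$ on segment $j$.
The travel times lie in $[1,3]$, and the safety times $h-2-\xi_{j+1}$ are at least $1$.
So the travel and safety constraints hold.
In the three cases above, the control term equals $d(i,j)$ exactly when, respectively,
\begin{gather*}
 2+\xi_1+h=7,\qquad \xi_j=-\xi_{j-1}/2,\\
 \xi_j=\max\{-\xi_{j-1},\ -\xi_{j-1}-\xi_{j-2}\}-4^{-l}.
\end{gather*}
The last maximum is $|\xi_{j-2}|/2$, so all three equalities hold, and the timetable is a stationary regime.
Its slope $(t,s)\in\partial K$ is given by
$$t+s=5-\eta,\qquad t=2+\frac1{2n}\sum_{l=0}^q4^{-l}\tau^l(\eta).$$
Outside a finite set of values of $\eta$,
$$\frac{dt}{d\eta}=\frac1{2n}\Big(1+\sum_{l=1}^q\sigma_l2^{-l}\Big),\quad
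  \sigma_l=\prod_{k=0}^{l-1}\operatorname{sign}\tau^k(\eta).$$
Each branch of $\tau$ maps onto $[-1,1]$, so each of the $2^q$ sequences of signs occurs on an interval.
They give distinct derivatives, and hence $2^q$ distinct directions of edges of $K$.
\end{IEEEproof}

A loop meets all these phases only if it has exponentially many cells.
The theorem is a lower bound on the number of affine terms in a formula of the form~(\ref{eq-f}) valid at all densities.

\section{CONCLUSIONS}

The three traffic phases of~\cite{F16} are the three primitive points of a lattice triangle.
With $p$ types of trains, the triangle has area $np/2$, and all its primitive points can be phases of one and the same line.
The dwell time control of~\cite{F16} allows more phases, but at most $2np+1$, because the active constraint at each site
can be taken to change in one direction only as the density grows.
A stable control that looks three nodes back can have exponentially many phases.

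Two questions remain open.
The first is the exact maximum for the controlled model, outside the case where $N=n$ and $n$ divides $p$.
The second is to find the smallest translation that makes a given polygon realizable with positive travel times;
Theorem~\ref{th-mp} gives only a sufficient one.

\appendices
\section{Proof of Theorem~\ref{th-chain}}

\textbf{The policies.}
Put $g=\gcd(n,2p)$, $M=V/g$ and $e=e_2-e_1$. The sums $x+y$ of the vectors of $\Lambda$ form the group $g\Z$.
So $z\mapsto x+y\bmod g$ is a homomorphism from $\Gamma$ onto $\Z/g\Z$. Its kernel is generated by $e$, which therefore has order $M$.
In particular, $ge_1=\gamma e$ in $\Gamma$ for some integer $\gamma$.
Each site is written in a unique way as $le_1+ke$ with $0\leq l<g$ and $0\leq k<M$.
We call $l$ its layer and $lM+k$ its rank.
For $0\leq R\leq V$, the policy $\pi_R$ has action 3 at the sites of rank less than $R$, and action 1 elsewhere.

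Consider the walk that moves from $z$ to $z+e_1$ if $\pi_R(z)=1$, and to $z+e_2=z+e_1+e$ if $\pi_R(z)=3$.
By~(\ref{eq-wave}), the unit flow along a periodic orbit of this walk is a wave of $\pi_R$ with values in $\{0,1\}$.
If the orbit has $x$ horizontal and $y$ vertical steps, the slope of the wave is $(y,-x)/V$, by~(\ref{eq-slope}).
It remains to find such an orbit for each $(x,y)\in\mathcal P$.

Let $R=lM+k^*$ with $0\leq l<g$ and $0\leq k^*\leq M$.
Starting from $le_1+ke$, the walk visits each layer once in $g$ steps, and $l+\mathbf 1_{k<k^*}$ of these steps are vertical.
The return map to layer $l$ is thus
\begin{equation}\label{eq-return}
  k\mapsto k+\gamma+l+\mathbf 1_{k<k^*}\pmod M,\qquad 0\leq k<M.
\end{equation}

\textbf{A candidate orbit.}
Let $v=(x,y)\in\mathcal P$. Then $x+y=gq$ with $1\leq q\leq M$.
In $\Gamma$ we have $v=gq\,e_1+ye=(q\gamma+y)e$. So the condition $v\in\Lambda$ means that
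$$q\gamma+y=\theta M$$
for some integer $\theta$.
A common divisor of $q$ and $\theta$ divides $y$ and $x$, and the quotient of $v$ by it satisfies a relation of the same form, so it lies in $\Lambda$.
Since $v$ is primitive, $\gcd(q,\theta)=1$.

Write $y=lq+y_0$ with $0\leq l<g$ and $0\leq y_0\leq q$.
For $i\in\Z$, let $\chi(i)=1$ if the remainder of $i$ modulo $q$ is less than $y_0$, and $\chi(i)=0$ otherwise.
The map $i\mapsto i+\theta$ is a single cycle on $\Z/q\Z$, and $\chi-y_0/q$ has sum zero on this set.
Hence there is a $q$-periodic function $\psi$ with $\psi(0)=0$ and $\psi(i+\theta)-\psi(i)=\chi(i)-y_0/q$.
The numbers $k_i=iM/q+\psi(i)$ satisfy $k_0=0$ and
\begin{equation}\label{eq-k}
  k_{i+q}=k_i+M,\qquad k_{i+\theta}=k_i+\gamma+l+\chi(i).
\end{equation}
They are integers, because $q$ and $\theta$ generate $\Z$.

\textbf{The sequence $k_i$ is increasing.}
The gaps $\Delta_i=k_{i+1}-k_i$ are $q$-periodic integers, and
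$$\Delta_{i+\theta}-\Delta_i=\chi(i+1)-\chi(i).$$
The right side equals $1$ for at most one residue of $i$, equals $-1$ for at most one, and is zero otherwise.
Following the cycle $i\mapsto i+\theta$, we see that any two gaps differ by at most one.
If one gap were at most $0$, their mean would be less than $1$. But this mean is $M/q\geq1$.
Therefore $0=k_0<k_1<\dots<k_q=M$.

\textbf{Conclusion.}
Take $k^*=k_{y_0}$. Then $\chi(i)=\mathbf 1_{k_i<k^*}$ for $0\leq i<q$.
By~(\ref{eq-k}), the map~(\ref{eq-return}) sends $k_i$ to $k_{i'}$, where $i'$ is the remainder of $i+\theta$ modulo $q$.
So $k_0,\dots,k_{q-1}$ form one periodic orbit of the return map.
The corresponding orbit of the walk of $\pi_{lM+k^*}$ has $gq=x+y$ steps, of which $lq+y_0=y$ are vertical.
\hfill$\blacksquare$

\end{document}
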